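# Between the generalized $c\mu$ rule and the Whittle index: an exact two-class solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a queue in which a job's holding cost rises with its age. The generalized $c\mu$ rule ranks jobs by their present holding cost. The Whittle index of Li, Gurushankar, Harchol-Balter and Scheller-Wolf ranks them by their expected holding cost some time ahead. It comes from a restless bandit that tracks only the oldest job of each class. We ask whether the right index lies between the two.

We settle this for the preemptive two-class M/M/1 queue at every load below one. We solve the bandit exactly for arbitrary non-decreasing holding costs, and show that an index policy is optimal. For strictly increasing costs, each class's index can be chosen between its generalized $c\mu$ index and its Whittle index. For linear and for exponential costs we give the optimal indices in closed form. The closest earlier result requires one of the two costs to be constant.

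The same method gives an optimal policy when the ages of all jobs are observed. We show that this extra information can reduce the cost by an unbounded factor.

## 1 Introduction

In the Time-Varying Holding Cost (TVHC) problem, one server processes several classes of jobs. Class $i$ jobs arrive as a Poisson process of rate $\lambda_i$ and have $\mathrm{Exp}(\mu_i)$ sizes. A class $i$ job of *age* $t$, meaning that it arrived $t$ time units ago, costs $c_i(t)$ per unit time, where $c_i$ is non-decreasing. The scheduler may preempt, and wants to minimize the time-average holding cost. This paper treats two classes.

### 1.1 The generalized $c\mu$ rule and the Whittle index

The generalized $c\mu$ rule of Van Mieghem [14] is asymptotically optimal in heavy traffic. It serves the job with the largest index
$$f_i(t):=\mu_ic_i(t).$$
Li et al. [10] reduce the TVHC problem to a Restless Multi-Armed Bandit (R-MAB) in which arm $i$ is the age of the oldest class $i$ job. They show that its Whittle index [15] is
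$$W_i(t):=\mathbf E[f_i(t+X)],\qquad X\sim\mathrm{Exp}(\mu_i-\lambda_i).$$

Looking ahead helps in their simulations. However, they also give an example where it hurts. If two classes differ only in their arrival rates, then FCFS is optimal. With linear costs the generalized $c\mu$ rule is FCFS, and the Whittle policy is not.

So one rule can look too little ahead, and the other too far. *Does the optimal index lie between $f_i$ and $W_i$, and if so, where?*

### 1.2 Prior attempts to find an optimal policy

The closest work is by Gurushankar et al. [7]. For two classes, one with a *constant* holding cost, they prove that the Whittle policy is the best non-decreasing index policy. They leave open the gap between index policies and general policies.

Anand and de Veciana [2] and Aalto [1] derive Whittle indices for versions of the problem without arrivals. Ouyang et al. [12] compare fixed priorities and FCFS under nonlinear costs. Stanford et al. [13] compute waiting time distributions for priorities that grow linearly with age. None of these works finds an optimal dynamic policy when both holding costs vary.

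### 1.3 Our approach and contributions

We do not relax the bandit. We view a policy as a path in the plane whose coordinates are the amounts of service given to the two classes. This yields a family of conservation laws, one for each function of the state (Theorem 1). We then find a member of the family that certifies an optimal policy. The results, all for two classes, are as follows.

- **An optimal policy (Theorem 2).** For arbitrary non-decreasing costs, a monotone iteration converges to a function $\Delta$ whose sign gives the optimal action. This holds both in the R-MAB and when all ages are observed.
- **The optimal index (Theorem 3).** An index policy is optimal in the R-MAB. If the intervals $[f_i,W_i]$ of the two oldest jobs are disjoint, it is optimal to serve the job with the higher interval. For strictly increasing costs, there are optimal indices with $f_i\le V_i\le W_i$.
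- **Closed forms (Theorem 4).** Let $f_i(t)=a_i+b_it$ with $\beta:=b_2/b_1\le1$. In the R-MAB, with oldest ages $x_1,x_2$, it is optimal to serve class 1 exactly when
$$f_1(x_1+L)\ge f_2(x_2),\qquad L:=\frac{1-\beta}{\mu_1-(1-\beta)\lambda_1}.\tag{1}$$
Only the steeper class looks ahead. The rule is Whittle's at $\beta=0$ and the generalized $c\mu$ rule at $\beta=1$. Exponential costs have a similar formula.
- **Slowly varying costs (Theorem 5).** For polynomially bounded costs with distinct positive local slopes, (1) gives the exact first-order correction to the generalized $c\mu$ rule in the R-MAB as all rates grow at fixed load.
- **The price of the reduction (Theorem 6).** At any fixed loads, the optimal R-MAB cost can exceed the true optimum by an arbitrarily large factor. This answers the question of [7] in the worst case.

Several tools are borrowed. Treating a bandit policy as an increasing path is due to Mandelbaum [11]. Cutting a monotone control into stopping times follows Karatzas and Shreve [8]. Recursions in the positive and negative parts of an advantage function appear for Bayesian two-armed bandits in [3, 6].

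## 2 Tutorial on the Oldest-Age Arm

Fix one class, served in FCFS order, and put $\eta:=\mu-\lambda$. The state of its arm is the age of its oldest job, and a negative state means that the class is empty. The state rises at rate 1. While the class is served, the state also drops by independent $\mathrm{Exp}(\lambda)$ amounts at rate $\mu$. The younger jobs form a Poisson process that the arm has not yet revealed [10, Theorem 1].

We need a standard occupation formula. A version with $\beta=0$ underlies the Whittle index in [10].

**Lemma 2.1 (Excursions).** *Let $0\le\beta<1$. Let $Y$ start at $y$, rise at rate $1-\beta$, and drop by $\mathrm{Exp}(\lambda)$ amounts at rate $\mu$. Let $\tau$ be the first time that $Y<y$. Suppose that*
$$(1-\beta)\kappa+q=\frac{\mu\kappa}{\lambda+\kappa}\tag{2}$$
*has a positive root, and let $\kappa$ be the largest one. Then for $k\ge0$,*
$$\mathbf E\int_0^\tau e^{qt}k(Y_t)\,dt=\frac{\mathbf E[k(y+X)]}{(1-\beta)\kappa},\qquad X\sim\mathrm{Exp}(\kappa).$$

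*Proof.* Take $y=0$. Reversing the increments on $[0,t]$ (see [4]) gives
$$\mathbf E[k(Y_t);\tau>t]=\mathbf E[k(Y_t);Y_t=\max_{s\le t}Y_s].$$
At such times the maximum grows at rate $1-\beta$. So the left side of the claim equals $(1-\beta)^{-1}\int_0^\infty k(s)\,\mathbf E[e^{qT_s};T_s<\infty]\,ds$, where $T_s$ is the hitting time of $s$.

By (2), $e^{\kappa Y_t+qt}$ is a martingale. Since $\kappa$ is the largest root, $Y$ has non-negative mean drift under the corresponding change of measure, and so hits $s$ almost surely. Hence $\mathbf E[e^{qT_s};T_s<\infty]=e^{-\kappa s}$. ∎

For $\beta=q=0$ we get $\kappa=\eta$, so the integral of $f$ over an excursion from age $y$ has mean $W(y)/\eta$. Now serve the class from age $y$ until it is empty. Its successive minima form a rate $\lambda$ Poisson process on $[0,y]$, and each starts a new excursion. The expected integral of $f$ is therefore
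$$\frac1\eta\Big(W(y)+\lambda\int_0^yW(s)\,ds\Big).\tag{3}$$

## 3 Translation to a Conservation Law

Section 3.1 states the problem and Section 3.2 fixes notation. Section 3.3 proves the conservation law and turns it into a test for optimality.

### 3.1 The two-class TVHC problem

Let $\rho_i:=\lambda_i/\mu_i$ and $\eta_i:=\mu_i-\lambda_i$, and assume $\rho_1+\rho_2<1$. Each $c_i$ is non-negative and non-decreasing, and need not be continuous. We assume $W_i(0)<\infty$, since otherwise every policy has infinite cost. Then $W_i$ is finite, continuous and non-decreasing, and $W_i\ge f_i$.

A policy does not know job sizes. It may randomize and share the server. We consider two information models.

- **Oldest-age model.** The policy serves each class in FCFS order and observes the history of the two arms. These are the R-MAB policies. They include all non-decreasing index policies.
- **Full model.** The policy observes all past arrivals and departures. FCFS order within each class loses nothing [10, Lemma 3.1], so we impose it.

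Idling never helps. A policy that copies another whenever it can, and otherwise serves any job present, has always given each class at least as much service. It has thus also seen enough to keep copying.

All non-idling policies have the same busy periods. We minimize the expected cost of each busy period, for which the earlier history is only a source of randomness. So from now on policies do not idle, and they restart with each busy period. We write $\mathrm{Cost}(\pi)\in[0,\infty]$ for the time-average holding cost.

### 3.2 Notation

A *state* $x$ is the pair of oldest ages in the oldest-age model, and the pair of lists of all ages in the full model. In both models $x_i$ is the oldest class $i$ age. Let $Q$ be the set of states in which both classes are present. Functions on $Q$ are extended by zero outside $Q$.

| Notation | Meaning |
|---|---|
| $h(x)$ | $f_1(x_1)-f_2(x_2)$ |
| $x+t$ | the state with every age increased by $t$ |
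| $J_iu(x)$ | $u$ after a class $i$ arrival (just $u(x)$ in the oldest-age model) |
| $K_iu(x)$ | the expected value of $u$ after a class $i$ completion |
| $\mathbf E^i_x$ | expectation for the state process $Z_t$ from $x$, when only class $i$ is served |
| $\zeta$ | the time at which the served class empties |
| $G_ig(x)$ | $\mathbf E^i_x\int_0^\zeta g(Z_t)\,dt$ |
| $R_i$ | $G_if_i$, which depends only on class $i$ |
| $\pi_i$ | strict preemptive priority to class $i$ |

Let $U_i(t)$ be the service given to class $i$ by time $t$. For $p,q\ge0$ on $Q$, define
$$\langle p,q\rangle_\pi:=\lim_{T\to\infty}\frac1T\,\mathbf E\int_0^T\big(p(Z_t)\,dU_2(t)+q(Z_t)\,dU_1(t)\big).$$
Thus $p$ is charged while class 1 waits, and $q$ while class 2 waits.

**Lemma 3.1.** *$R_i$ is bounded on any set of states with bounded ages and, in the full model, boundedly many jobs.*

*Proof.* In the oldest-age model $R_i$ is given by (3). In the full model, take $n$ class $i$ jobs of age at most $y$. An arm at age $y+1$ hides exactly $n-1$ younger jobs, all of age at least $y$, with probability $e^{-\lambda_i(y+1)}\lambda_i^{n-1}/(n-1)!$. Making jobs older only increases $R_i$. So $R_i$ is at most (3) at $y+1$, divided by this probability. ∎

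### 3.3 The conservation law

Let $\mathrm{Cost}_0:=\sum_i\rho_iW_i(0)/\eta_i$. This is the cost if each class had its own server.

**Theorem 1 (Conservation law).** *In either model, for every measurable $g\ge0$ on $Q$, the quantity*
$$\Lambda(g):=\langle G_1g,G_2g\rangle_\pi$$
*is the same for all policies $\pi$. Moreover,*
$$\mathrm{Cost}(\pi)=\mathrm{Cost}_0+\langle R_1,R_2\rangle_\pi.\tag{4}$$

The case $g=1$ is Kleinrock's work conservation law [9].

*Proof.* Consider a busy period that starts at time 0 and contains $B_i$ units of class $i$ work. Generate class $i$ completions by a rate $\mu_i$ Poisson process $M_i$ that runs on the clock $U_i$.

Let $Z(w,v)$ be the state at time $w+v$ if the classes have received $w$ and $v$ units of service. That is, remove the first $M_1(w)$ class 1 arrivals and the first $M_2(v)$ class 2 arrivals. This array does not depend on the policy. A policy traces an increasing path $(U_1,U_2)$ through it, from $(0,0)$ to $(B_1,B_2)$.

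**Step 1: The extreme paths.** For $0<v<B_2$, let $w^\pi(v)$ be the abscissa at which $\pi$ first reaches height $v$. Let $e(v)$ be the least $w$ for which class 1 is empty in $Z(w,v)$.

If class 1 is empty in $Z(w,v)$, then no policy can give it more than $w$ service by time $w+v$. A non-idling policy has then reached height $v$ by that time. Hence $w^\pi(v)\le e(v)$. Policy $\pi_1$ serves class 2 only when class 1 is empty, so $w^{\pi_1}(v)=e(v)$ for almost every $v$.

The symmetric statements hold for columns. So every path lies between those of $\pi_2$ and $\pi_1$. It splits the region $\mathcal R$ between them into a part $\mathcal R_1$ to its right and a part $\mathcal R_2$ above it. Up to a null set,
$$\mathcal R_1=\{(w,v):0<v<B_2,\ w^\pi(v)\le w<e(v)\}.$$

**Step 2: Integrating along rows.** Fix $v$. Let $\mathcal F_w$ be generated by the policy's random seed, by $M_1$ on $[0,w]$, by $M_2$ on $[0,v]$, and by the following arrivals:

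- in the full model, all arrivals up to time $w+v$;
- in the oldest-age model, the first $M_1(w)+1$ arrivals of class 1 and the first $M_2(v)+1$ arrivals of class 2.

Until its path leaves $[0,w]\times[0,v]$, the policy observes only $\mathcal F_w$-measurable data. So $w^\pi(v)$ is a stopping time, taken to be infinite if the busy period ends below height $v$.

For almost every $v<B_2$, class 2 is present at $(w^\pi(v),v)$. By the strong Markov property, the row $w\mapsto Z(w,v)$ then continues as the process in which only class 1 is served, and $e(v)$ is its emptying time. Integrating over $v$ gives
$$\mathbf E\iint_{\mathcal R_1}g(Z)=\mathbf E\int_0^{B_2}G_1g\big(Z(w^\pi(v),v)\big)\,dv=\mathbf E\int_0^{B_1+B_2}G_1g(Z_t)\,dU_2(t).\tag{5}$$
Columns give the same identity for $\mathcal R_2$, with the classes exchanged. The sum of the two is $\mathbf E\iint_{\mathcal R}g(Z)$, which does not involve $\pi$. Dividing by the mean length of a busy cycle proves the first claim.

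**Step 3: The cost.** Let $F_1(t):=\int_0^tf_1$. A class 1 job that leaves at age $t$ has cost $F_1(t)/\mu_1$ in total, and completions occur at rate $\mu_1\,dU_1$. So the expected class 1 cost of the busy period is $\mathbf E\int_0^{B_1}F_1(x_1)\,dw$, integrated along the path.

Within a column, $x_1$ grows at unit rate with the height. Hence this cost exceeds its value under $\pi_1$ by $\mathbf E\iint_{\mathcal R_1}f_1$, which we evaluate by (5). Under $\pi_1$, class 1 is an M/M/1 queue with $\mathrm{Exp}(\eta_1)$ response times, and its cost rate is $\rho_1W_1(0)/\eta_1$. Adding the same expression for class 2 gives (4). ∎

**Corollary 1 (Certificates).** *Suppose $g\ge0$, and the functions $D_i:=R_i-G_ig$ satisfy $D_1,D_2\ge0$ and $D_1D_2=0$. Then for every $\pi$,*
$$\mathrm{Cost}(\pi)=\mathrm{Cost}_0+\Lambda(g)+\langle D_1,D_2\rangle_\pi.$$
*Any policy that serves class $i$ whenever $D_i>0$ is optimal.*

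*Proof.* Substitute $R_i=G_ig+D_i$ into (4). All terms are non-negative, and the last one vanishes for such a policy. ∎

We call such a $g$ a *certificate*. Between jumps the state moves as $x+t$ under either action, so every measurable rule based on the state defines a policy.

## 4 Derivation of the Optimal Policy

In Section 4.1 we guess an equation for a certificate and solve it. In Section 4.2 we verify the guess. Section 4.3 turns the solution into an index and compares it with $f_i$ and $W_i$.

### 4.1 A guess of the certificate

Write $\partial$ for the derivative along $t\mapsto x+t$. When class $i$ is served, the state has generator
$$\mathcal L_iu=\partial u+\lambda_1(J_1u-u)+\lambda_2(J_2u-u)+\mu_i(K_iu-u).$$
A certificate should satisfy $\mathcal L_iD_i=g-f_i$. Since $D_1D_2=0$, the functions $D_1$ and $D_2$ are the positive and negative parts of one function $\Delta$. Eliminating $g$ suggests
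$$f_1+\mathcal L_1\Delta^+=f_2+\mathcal L_2\Delta^-.\tag{6}$$

To put this in integral form, let $m:=\lambda_1+\lambda_2+\mu_1+\mu_2$ and define
$$\Theta u:=h+\lambda_1J_1u+\lambda_2J_2u+\mu_1(K_1u^+-u^-)+\mu_2(u^+-K_2u^-),$$
$$\Phi u(x):=\int_0^\infty e^{-mt}\,\Theta u(x+t)\,dt.$$

Call a function on $Q$ *monotone* if it does not decrease when the class 1 queue grows or the class 2 queue shrinks. In the oldest-age model, queues are compared by their oldest age. In the full model, one queue is larger than another if it has at least as many jobs and, for every $j$, its $j$th oldest job is at least as old.

**Lemma 4.1.** *The iterates $\Phi^nR_1$ decrease to a monotone function $\Delta$ with $\Phi\Delta=\Delta$ and $-R_2\le\Delta\le R_1$.*

*Proof.* Condition on the first event of a rate $m$ clock. This gives
$$R_1(x)=\int_0^\infty e^{-mt}\big[f_1+\lambda_1J_1R_1+\lambda_2J_2R_1+\mu_1K_1R_1+\mu_2R_1\big](x+t)\,dt,$$
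and a symmetric identity for $R_2$. Hence $\Phi R_1\le R_1$ and $\Phi(-R_2)\ge-R_2$. The two integrands also dominate every term of $\Theta u$ when $-R_2\le u\le R_1$.

Clearly $u\le u'$ implies $\Phi u\le\Phi u'$. So the iterates decrease and stay above $-R_2$. Their limit is a fixed point by dominated convergence.

Aging, arrivals and completions all preserve the comparison of queues, if we use the same drop for both arms in the oldest-age model. Therefore $R_1$ is monotone. If $u$ is monotone, so is each of $h$, $J_iu$, $u^+$, $-u^-$, $K_1u^+$ and $-K_2u^-$. For the last two, note that $u^\pm$ is non-negative and vanishes when a class empties. Thus $\Phi$ preserves monotonicity. ∎

### 4.2 Verifying the guess

**Theorem 2 (Optimal policy).** *In either model, it is optimal to serve class 1 when $\Delta>0$ and class 2 when $\Delta<0$, with any choice when $\Delta=0$. If $\mathrm{Cost}^*$ is the optimal cost in that model, then every policy satisfies*
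$$\mathrm{Cost}(\pi)=\mathrm{Cost}^*+\langle\Delta^+,\Delta^-\rangle_\pi.$$

*Proof.* Since $\Delta=\Phi\Delta$, the function $\Delta$ is absolutely continuous along each line $x+t$, with derivative $\partial\Delta:=m\Delta-\Theta\Delta$. As derivatives of its parts we may take
$$\partial\Delta^+=\mathbf 1_{\{\Delta>0\}}\partial\Delta,\qquad\partial\Delta^-=-\mathbf 1_{\{\Delta\le0\}}\partial\Delta.$$
Substituting shows that (6) holds throughout $Q$. Let $g$ be the common value of its two sides.

Evaluate the left side where $\Delta\le0$ and the right side where $\Delta>0$:
$$g=\begin{cases}f_1+\lambda_1J_1\Delta^++\lambda_2J_2\Delta^++\mu_1K_1\Delta^+,&\Delta\le0,\\ f_2+\lambda_1J_1\Delta^-+\lambda_2J_2\Delta^-+\mu_2K_2\Delta^-,&\Delta>0.\end{cases}\tag{7}$$
In particular $g\ge0$.

Now serve only class 1. Let $\sigma_n$ be the minimum of $\zeta$, $n$ and the $n$th jump time. By Lemma 3.1, $\Delta^+$ and $\mathcal L_1\Delta^+$ are bounded up to time $\sigma_n$. Dynkin's formula for piecewise-deterministic processes [5] gives
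$$\Delta^+(x)+\mathbf E^1_x\int_0^{\sigma_n}g\,dt=\mathbf E^1_x\int_0^{\sigma_n}f_1\,dt+\mathbf E^1_x[\Delta^+(Z_{\sigma_n})].$$
The last term is at most $\mathbf E^1_x[R_1(Z_{\sigma_n})]=\mathbf E^1_x\int_{\sigma_n}^\zeta f_1\,dt$, which tends to 0. Hence $\Delta^+=R_1-G_1g$. In the same way $\Delta^-=R_2-G_2g$. So $g$ is a certificate, and Corollary 1 applies. ∎

### 4.3 The optimal index

From here until Section 6 we work in the oldest-age model. Let $C:=\{\Delta>0\}$. The operators $J_i$ are now the identity. By monotonicity, $K_1\Delta^+=0$ off $C$ and $K_2\Delta^-=0$ on $C$. So (7) says that $g=f_2$ on $C$ and $g=f_1$ off $C$. Therefore
$$G_1(h\mathbf 1_C)=\Delta^+,\qquad G_2(h\mathbf 1_{C^c})=-\Delta^-,\tag{8}$$
and both integrals converge absolutely.

The next lemma evaluates such integrals over half-planes. Fix $0\le\beta<1$ and put $Y:=x_1-\beta x_2$. While class 1 is served, $Y$ is the process of Lemma 2.1. Let $\tau$ be the first time that $Y$ is below its initial value, and define
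$$\Psi k(x):=\mathbf E^1_x\int_0^\tau k(Z_t)\,dt.$$
Before time $\tau$, neither age falls below its initial value. In particular $\tau\le\zeta$.

**Lemma 4.2 (Half-planes).** *Let $H=\{Y\ge y^*\}$ and suppose $G_1(|k|\mathbf 1_H)<\infty$. Suppose also that $\Psi k\ge0$ on $H$, with equality where $Y=y^*$. Then $G_1(k\mathbf 1_H)\ge0$, with equality where $Y\le y^*$. The same holds for the process on $\mathbb R^2$ that is not stopped at $\zeta$.*

*Proof.* Start an excursion at the first time in $H$. End it when $Y$ falls below the level at which it started. Start the next one at the first time in $H$ from then on, and repeat.

These excursions cover exactly the time spent in $H$, and none is cut short by $\zeta$. The conditional mean contribution of each is $\Psi k$ at its starting point, which is non-negative. Since $Y$ has no upward jumps, if $Y_0\le y^*$ then every excursion starts at level $y^*$ and contributes zero. ∎

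**Theorem 3 (The optimal index).** *In the oldest-age model:*

*(a) Some non-decreasing index policy is optimal among all policies.*

*(b) If $f_2(x_2)\ge W_1(x_1)$ then $\Delta(x)\le0$. If $f_1(x_1)\ge W_2(x_2)$ then $\Delta(x)\ge0$.*

*(c) If $c_1$ and $c_2$ are strictly increasing, there are optimal non-decreasing index functions with*
$$f_i(t)\le V_i(t)\le W_i(t)\qquad\text{for all }t\ge0,\ i=1,2.$$

*Proof.* We can ignore any Lebesgue-null set of pairs $(x_1,x_2)$. Indeed, at a fixed time, almost surely no pair of past arrivals has its ages in that set. So the set is occupied for zero time under every policy.

(a) Let $V_2(t):=t$ and $V_1(t):=\sup\{s:\Delta(t,s)>0\}$, with $\sup\emptyset:=-1$. Apply $\arctan$ to both if finite values are wanted. By monotonicity, $V_1$ is non-decreasing. Off the graph of $V_1$, the index policy serves class 1 exactly on $C$. Now apply Theorem 2.

(b) Put $\nu:=f_2(x_2)$. Suppose that $W_1(x_1)\le\nu$ but $\Delta(x)>0$. Serve class 1 until the first time $\sigma\le\zeta$ at which $\Delta^+(Z_t)=0$. This time is attained, by right-continuity. The class 2 age only grows meanwhile, so (8) gives
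$$0<\Delta(x)=\mathbf E^1_x\int_0^\sigma h\,dt\le\mathbf E^1_x\int_0^\sigma(f_1-\nu)\,dt.$$
If $W_1\le\nu$ everywhere, then $f_1\le\nu$ everywhere and we have a contradiction.

Otherwise choose $y^*\ge x_1$ with $W_1(y^*)=\nu$. Take $\beta=0$, and let $H$ be the set of states with class 1 age at least $y^*$. By Lemma 2.1, $\Psi(f_1-\nu)=(W_1-\nu)/\eta_1$. So by Lemma 4.2, $u:=G_1((f_1-\nu)\mathbf 1_H)$ is non-negative and $u(x)=0$. Since $f_1\le W_1\le\nu$ off $H$,
$$\mathbf E^1_x\int_0^\sigma(f_1-\nu)\,dt\le u(x)-\mathbf E^1_x[u(Z_\sigma)]\le0.$$
This is again a contradiction. The second claim is symmetric.

(c) Define
$$V_1(s):=\max\Big\{f_1(s),\sup_{t:\,\Delta(s,t)>0}f_2(t)\Big\},\qquad V_2(t):=\max\Big\{f_2(t),\sup_{s:\,\Delta(s,t)<0}f_1(s)\Big\},$$
omitting empty suprema. These functions are non-decreasing, and (b) gives $f_i\le V_i\le W_i$.

By monotonicity, almost every $(s,t)$ with $\Delta(s,t)>0$ has $\Delta(s-\varepsilon,t+\varepsilon)>0$ for some $\varepsilon>0$. For such a point,
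$$V_2(t)\le\max\{f_2(t),f_1(s-\varepsilon)\}<\max\{f_2(t+\varepsilon),f_1(s)\}\le V_1(s).$$
Likewise $V_1<V_2$ almost everywhere on $\{\Delta<0\}$. Theorem 2 completes the proof. ∎

## 5 How Far to Look Ahead

We now locate the optimal index within the range given by Theorem 3. Section 5.1 does so exactly for a family of costs. Section 5.2 does so asymptotically for general costs.

### 5.1 Linear and exponential costs

**Theorem 4 (Closed form).** *Let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi'(y)=be^{\theta y}$, with $b>0$ and $\theta<\eta_1$. Suppose that*
$$f_1(t)=\varphi(t),\qquad f_2(t)=\varphi(d+\beta t),\qquad d\in\mathbb R,\quad 0\le\beta\le1.$$
*If $\beta<1$, let $\kappa$ be the largest root of*
$$(1-\beta)\kappa+\beta\theta=\frac{\mu_1\kappa}{\lambda_1+\kappa}.$$
*Then $\kappa\ge\eta_1$, and the following indices are optimal in the oldest-age model:*
$$V_1(t)=\mathbf E[f_1(t+X)]\ \text{ with }X\sim\mathrm{Exp}(\kappa),\qquad V_2(t)=f_2(t).$$
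*If $\beta=1$, the generalized $c\mu$ rule is optimal in that model.*

*Proof.* First let $\beta<1$. At $\kappa=\eta_1$, the left side of the equation minus the right side is $\beta(\theta-\eta_1)\le0$. This difference tends to infinity with $\kappa$, so the largest root is at least $\eta_1$.

With $Y=x_1-\beta x_2$ we have $h=e^{\theta\beta x_2}(\varphi(Y)-\varphi(d))$. Lemma 2.1 with $q=\theta\beta$ gives
$$\Psi h(x)=\frac{e^{\theta\beta x_2}\big(\mathbf E[\varphi(Y+X)]-\varphi(d)\big)}{(1-\beta)\kappa}=\frac{V_1(x_1)-f_2(x_2)}{(1-\beta)\kappa}.$$
Thus $H:=\{V_1\ge f_2\}$ is a half-plane $\{Y\ge y^*\}$. We claim that $g:=f_2\mathbf 1_H+f_1\mathbf 1_{H^c}$ is a certificate.

We have $D_1=G_1(h\mathbf 1_H)$. On $H$ we have $f_2\le V_1$, and $V_1$ is an affine function of $f_1$, so this integral converges absolutely. By Lemma 4.2, $D_1\ge0$, and $D_1=0$ off $H$.

We also have $D_2=G_2(-h\mathbf 1_{H^c})$. This is non-negative, because $f_1\le V_1<f_2$ off $H$. It vanishes on $H$, because $Y$ never decreases while class 2 is served. Corollary 1 now applies.

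For $\beta=1$, take $H=\{h\ge0\}=\{Y\ge d\}$. Then $D_1\ge0$ trivially. Also $D_1=0$ off $H$, since $Y$ never increases while class 1 is served. The argument for $D_2$ is unchanged. ∎

Setting $\theta=0$ covers every pair of linear costs that are not both constant, and gives (1). For exponential costs $f_i(t)=a_ie^{\theta_it}$ with $\theta_1>\theta_2\ge0$, we have $\theta=\theta_1$ and $\beta=\theta_2/\theta_1$. The optimal rule then multiplies $f_1$ by $\kappa/(\kappa-\theta_1)$ and leaves $f_2$ alone.

The case $\beta=0$ is the policy of [7], and the example in [10] has $\beta=1$. So both ends of the range in Theorem 3 occur.

The Whittle policy can correct the generalized $c\mu$ rule in the wrong direction. Take $\mu_1=\mu_2=1$, $\lambda_1=0.1$, $\lambda_2=0.8$, $c_1(t)=2t$ and $c_2(t)=t$. The three rules switch to class 1 as follows.

| Rule | Serve class 1 when |
|---|---|
| Optimal oldest-age policy | $x_1\ge x_2/2-10/19$ |
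| Generalized $c\mu$ | $x_1\ge x_2/2$ |
| Whittle | $x_1\ge x_2/2+25/18$ |

### 5.2 Slowly varying costs

Now fix $c_1$ and $c_2$, and multiply all four rates by $n$. The load stays fixed, and the costs vary slowly relative to the queue. Let $\Delta_n$ be the function of Lemma 4.1 for this system. The symbols $\lambda_i,\mu_i,f_i$ keep their values for $n=1$.

**Theorem 5 (First-order correction).** *Suppose that $c_1$ and $c_2$ are polynomially bounded. Let $t_1,t_2>0$ satisfy $f_1(t_1)=f_2(t_2)$. Suppose that the derivatives $b_i=f_i'(t_i)$ exist and that $b_1>b_2>0$. Then in the oldest-age model,*
$$\inf\{x_1:\Delta_n(x_1,t_2)>0\}=t_1-\frac Ln+o\Big(\frac1n\Big),$$
*where $L$ is given by (1) with $\beta=b_2/b_1$.*

*Proof.* See Appendix A. ∎

The generalized $c\mu$ rule switches at $t_1$. Expanding $W_i$ shows that the Whittle policy replaces $L$ by $1/\eta_1-\beta/\eta_2$. That expression involves the class 2 rates, whereas $L$ depends on class 2 only through the slope ratio $\beta$.

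## 6 Discussion on Optimality

Theorem 2 gives an optimal policy in each model, so we can ask what is lost by watching only the oldest jobs. The loss is unbounded, already for the deadline example that motivates [10].

**Theorem 6 (The price of the oldest-age reduction).** *Fix $\lambda_1,\mu_1,\rho_2>0$ with $\rho_1+\rho_2<1$, and let $A>0$. There are class 2 rates with load $\rho_2$, a constant $c_2$, and a step function $c_1$ for which the optimal oldest-age cost exceeds $A$ times the optimal cost in the full model.*

*Proof.* See Appendix B. ∎

When the deadline is distant and missing it is very costly, the risk depends on the *number* of class 1 jobs present. The oldest age gives only a noisy estimate of this number. An oldest-age policy must therefore interrupt class 2 much more often to be equally safe.

## 7 Conclusion

For two classes with exponential sizes, the R-MAB of [10] has an optimal index policy. The generalized $c\mu$ index and the Whittle index bound it from the two sides. For linear costs, the ratio of the slopes determines where it falls between them.

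Some questions remain. For general costs, $\Delta$ is the limit of an iteration and not a closed formula, and in the full model it depends on all ages. Our conservation law uses the planar geometry of two classes, and we prove nothing for three or more.

## References

[1] S. Aalto. Whittle index approach to the multi-class queueing systems with convex holding costs and IHR service times. *Math. Methods Oper. Res.*, 2024.

[2] A. Anand and G. de Veciana. A Whittle's index based approach for QoE optimization in wireless networks. *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[3] D. A. Berry. A Bernoulli two-armed bandit. *Ann. Math. Statist.*, 43, 1972.

[4] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[5] M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *J. Roy. Statist. Soc. B*, 46, 1984.

[6] J. Fabius and W. R. van Zwet. Some remarks on the two-armed bandit. *Ann. Math. Statist.*, 41, 1970.

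[7] K. Gurushankar, Z. Li, M. Harchol-Balter and A. Scheller-Wolf. LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.

[8] I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. *SIAM J. Control Optim.*, 22, 1984.

[9] L. Kleinrock. A conservation law for a wide class of queueing disciplines. *Naval Res. Logist. Quart.*, 12, 1965.

[10] Z. Li, K. Gurushankar, M. Harchol-Balter and A. Scheller-Wolf. Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622, 2025.

[11] A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.*, 15, 1987.

[12] H. Ouyang, N. T. Argon and S. Ziya. Assigning priorities (or not) in service systems with nonlinear waiting costs. *Management Science*, 2021. doi:10.1287/mnsc.2020.3952.

[13] D. A. Stanford, P. Taylor and I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Systems*, 77, 2014.

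[14] J. A. Van Mieghem. Dynamic scheduling with convex delay costs: the generalized $c\mu$ rule. *Ann. Appl. Probab.*, 5, 1995.

[15] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 25A, 1988.

## Appendix A: Proof for Theorem 5

Stretch time by $n$ and use the coordinates $z_i=n(x_i-t_i)$. The arms then have their original rates, and class $i$ is empty when $z_i<-nt_i$. So one unstopped process serves for all $n$, and its emptying times tend to infinity.

Let $C_n:=\{\Delta_n>0\}$ and $Y(z):=z_1-\beta z_2$. Up to a positive factor in $\Delta_n$, the identities (8) hold with
$$h_n(z):=n\big[f_1(t_1+z_1/n)-f_2(t_2+z_2/n)\big]\longrightarrow b_1Y(z).$$

**Domination.** Differentiability at $t_i$ and polynomial growth give constants $A,p$ such that
$$n\,|f_i(t_i+s/n)-f_i(t_i)|\le A(1+|s|)^p\qquad\text{for all }n\text{ and }s\ge-nt_i.$$
Serve class 1 from a fixed point, so that $z_2$ only grows. Since $f_1$ and $f_2$ are non-decreasing and $b_1>0$, for large $n$ we have $h_n\le0$ whenever $z_1$ is below a fixed level.

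Hence $h_n^+$ is at most a constant times $e^{\eta_1z_1/2}$. The mean of this function decays exponentially in time, so it is an integrable bound. Since $b_2>0$, there is a symmetric bound on $h_n^-$ while class 2 is served.

**Step 1: If $Y(z)>0$, then $z\in C_n$ for all large $n$.** Suppose this fails along a subsequence. Choose $\varepsilon>0$ so that $z':=z-(\varepsilon,0)$ has $Y(z')>0$. By monotonicity, the segment $\{z'+s:0\le s\le\varepsilon\}$ lies outside $C_n$.

Serve class 2 from $z'$. Then $Y$ never decreases, so $G_2(h_n^-)(z')\to0$ by dominated convergence. With probability $e^{-\mu_2\varepsilon}$ the path follows the whole segment. Fatou's lemma gives
$$\liminf G_2(h_n\mathbf 1_{C_n^c})(z')\ge e^{-\mu_2\varepsilon}\varepsilon\, b_1Y(z')>0.$$
This contradicts (8).

**Step 2: If $Y(z)>-L$, then $z\in C_n$ for all large $n$.** By (8) and the strong Markov property,
$$\Delta_n^+(z)\ge\mathbf E^1_z\int_0^\tau h_n\mathbf 1_{C_n}\,dt.$$
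Step 1 shows that $\liminf h_n\mathbf 1_{C_n}\ge b_1Y$ pointwise. Before $\tau$, the first coordinate stays at or above its initial value, so $h_n^-$ is bounded by a fixed polynomial in $t$. Also $\tau$ is at most the length of an M/M/1 busy period, so it has all moments.

Fatou's lemma and Lemma 2.1, with $q=0$ and $\kappa=1/L$, now give
$$\liminf\Delta_n^+(z)\ge\Psi(b_1Y)(z)=\frac{b_1L\,(Y(z)+L)}{1-\beta}>0.\tag{9}$$

**Step 3: If $Y(z)<-L$, then $z\notin C_n$ for all large $n$.** Suppose this fails along a subsequence. Choose $\varepsilon>0$ with $Y(z)+\varepsilon<-L$, and let $z':=z-(0,\varepsilon)$. The segment $\{z'+s:0\le s\le\varepsilon\}$ lies in $C_n$ by monotonicity, and $Y<-L$ on it.

By Step 2, $h_n\mathbf 1_{C_n}\to b_1Y$ where $Y>-L$. Elsewhere its upper limit is at most 0, and on the segment it is at most $-b_1L$. The path spends no time on the line $Y=-L$. So the reverse Fatou lemma gives
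$$\limsup G_1(h_n\mathbf 1_{C_n})(z')\le\mathbf E^1_{z'}\int_0^\infty b_1Y\,\mathbf 1_{\{Y\ge-L\}}\,dt-e^{-\mu_1\varepsilon}\varepsilon\, b_1L.$$
The integral converges absolutely, since $Y$ has negative drift and exponential moments. It equals zero by Lemma 4.2 and the formula for $\Psi(b_1Y)$ in (9). This contradicts (8).

Steps 2 and 3 with $z_2=0$, together with monotonicity, prove the theorem. ∎

## Appendix B: Proof for Theorem 6

Write $\lambda,\mu,\eta$ for the class 1 parameters. Put
$$r:=\frac{\rho_1}{1-\rho_2}\in(\rho_1,1),\qquad\gamma:=\lambda\Big(\frac1r-1\Big).$$
Throughout, $\lambda_2=\rho_2\mu_2$. The symbols $\mathbf P$ and $\mathbf E$, applied to the state, refer to the stationary system under $\pi_2$. There $N_i$ is the number of class $i$ jobs.

**Lemma B.1.** *As $\mu_2\to\infty$, we have $\mathbf P(N_1=j)\to(1-r)r^j$ and $\mathbf E[N_1]\to r/(1-r)$. Also, for $s>0$,*
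$$\mathbf P(x_1\ge s,\ N_2>0)\to\rho_2\,r\,e^{-\gamma s}.$$

*Proof.* Let $p_j:=\mathbf P(N_1=j)$ and $q_j:=\mathbf P(N_1=j,N_2>0)$. The stationary drift of $N_2\mathbf 1_{\{N_1=j\}}$ is zero, so
$$\lambda_2p_j-\mu_2q_j+\lambda\,\mathbf E\big[N_2(\mathbf 1_{\{N_1=j-1\}}-\mathbf 1_{\{N_1=j\}})\big]=0.$$
Since $\mathbf E[N_2]=\rho_2/(1-\rho_2)$ is fixed, $q_j-\rho_2p_j\to0$. We also have $p_0-q_0=1-\rho_1-\rho_2$, and the balance equations $\lambda p_j=\mu(p_{j+1}-q_{j+1})$. Induction gives $p_j\to(1-r)r^j$.

The limit of the mean follows from the workload identity
$$\frac{\mathbf E[N_1]}\mu+\frac{\mathbf E[N_2]}{\mu_2}=\frac{\rho_1/\mu+\rho_2/\mu_2}{1-\rho_1-\rho_2}.$$

Given $x_1\ge0$ and $N_2$, the number of younger class 1 jobs is Poisson with mean $\lambda x_1$ (Section 2). So for $0\le z\le1$,
$$\mathbf E\big[e^{-\lambda(1-z)x_1};N_1>0,N_2>0\big]=\sum_{j\ge1}q_jz^{j-1}\longrightarrow\frac{\rho_2r(1-r)}{1-rz}=\rho_2r\,\frac\gamma{\gamma+\lambda(1-z)}.$$
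The last claim follows from this convergence of Laplace transforms. ∎

**The instance.** Fix an integer $n\ge1$, and define $s$ by $e^{-\eta s}=\rho_1^n$. For a deadline $d>s$, take
$$f_1(t)=e^{\eta(d-s)}\mathbf 1_{\{t\ge d\}},\qquad f_2\equiv1.$$
Then $W_1(t)=e^{\eta(\min(t,d)-s)}$ and $\mathrm{Cost}_0=\rho_1^{n+1}/\eta+\rho_2/\eta_2$.

**Lower bound in the oldest-age model.** Let $g:=\mathbf 1_{\{x_1\ge s\}}$. Lemma 4.2 with $\beta=0$ shows that $D_1=G_1((f_1-1)g)$ is non-negative and vanishes for $x_1\le s$. Also $D_2=G_2(1-g)$ is non-negative and vanishes for $x_1\ge s$. So $g$ is a certificate, and every oldest-age policy costs at least $\Lambda(g)$.

Where $x_1\ge s$, the first excursion alone gives $G_1g\ge1/\eta$. Evaluating $\Lambda(g)$ under $\pi_2$, we get
$$\Lambda(g)\ge\frac{\mathbf P(x_1\ge s,\ N_2>0)}\eta\ \xrightarrow[\mu_2\to\infty]{}\ \frac{\rho_2r}\eta\,e^{-\gamma s}.\tag{10}$$
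This bound does not depend on $d$.

**Upper bound in the full model.** Fix $a>0$, and let $S:=\{N_1>n\}\cup\{x_1\ge a\}$. When both classes are present, let $\pi$ serve class 1 exactly on $S$. We bound its cost in three steps.

*Step 1: $R_1$ is small off $S$.* Let $\Sigma_j$ be the time needed to complete $j$ class 1 jobs. Start from a state outside $S$ that has $j\le n$ class 1 jobs. The part of $R_1$ that accrues before $\Sigma_j$ is at most
$$\delta_d:=e^{\eta(d-s)}\,\mathbf E[(a+\Sigma_n-d)^+].$$
Since $\eta<\mu$, we have $\delta_d\to0$ as $d\to\infty$.

At time $\Sigma_j$ the oldest age is at most $\Sigma_j$, and the younger jobs are Poisson. So the remainder is given by (3). At age $y$, (3) is at most $\Gamma\rho_1^ne^{\eta y}$, where $\Gamma:=\mu/\eta^2$. Since $\mathbf E[e^{\eta\Sigma_j}]=\rho_1^{-j}$,
$$R_1\le\Gamma\rho_1^{\,n-N_1}+\delta_d\le\Gamma+\delta_d\qquad\text{off }S.\tag{11}$$

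*Step 2: Comparing $\pi$ with $\pi_2$.* We use the notation from the proof of Theorem 1. We claim that if $Z(w^{\pi_2}(v),v)\notin S$, then $w^\pi(v)=w^{\pi_2}(v)$.

Suppose instead that $w^\pi(v)>w^{\pi_2}(v)$. For almost every $w$ between these two values, $\pi$ serves class 1 in column $w$ at a height below $v$. That point lies strictly below the path of $\pi_2$, so class 2 is present there. Hence the state there is in $S$.

Moving up a column only ages and adds class 1 jobs, so $Z(w,v)\in S$. Letting $w\downarrow w^{\pi_2}(v)$ and using right-continuity gives $Z(w^{\pi_2}(v),v)\in S$. This proves the claim.

*Step 3: The cost.* We bound the two terms in (4) row by row. Where $\pi$ serves class 2, its state is outside $S$. By Step 2, this state equals that of $\pi_2$ in the same row, unless the latter is in $S$. So (11) gives
$$\langle R_1,0\rangle_\pi\le\Gamma\,\mathbf E[\rho_1^{\,n-N_1};N_1\le n]+\Gamma\,\mathbf P(S)+\delta_d.$$

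Since $f_2=1$, the term $\langle0,R_2\rangle_\pi$ is the mean area of $\mathcal R_2$ per unit time. Row $v$ of $\mathcal R_2$ has length $w^\pi(v)-w^{\pi_2}(v)$. This length is zero unless the state of $\pi_2$ is in $S$. It is always at most $e(v)-w^{\pi_2}(v)$, which has conditional mean $N_1/\eta$. Hence
$$\langle0,R_2\rangle_\pi\le\mathbf E[N_1;S]/\eta.$$

**The ratio.** In these bounds let $d\to\infty$, then $a\to\infty$, and then $\mu_2\to\infty$. By Lemma B.1, the bound on $\mathrm{Cost}(\pi)$ tends to
$$\frac{\rho_1^{n+1}}\eta+(1-r)\Big[\Gamma\sum_{j\le n}r^j\rho_1^{\,n-j}+\sum_{j>n}\Big(\Gamma+\frac j\eta\Big)r^j\Big]=O(nr^n),$$
where we used $\rho_1<r$.

The exponent in the lower bound (10) satisfies
$$\frac{\gamma s}n=\frac{1/r-1}{1/\rho_1-1}\,\log\frac1{\rho_1}<\log\frac1r,$$
by strict concavity of the logarithm on $[1,1/\rho_1]$. So the ratio of the two limits grows exponentially in $n$. Choose $n$ so that it exceeds $A$. Then take $\mu_2$, $a$ and $d$ large enough, in that order. ∎
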